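# On the Exact Order of the Remainder in the Random Allocation of Particles by Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Let $V$ be the variance of the number of empty cells in the equiprobable allocation of particles by sets. For large $V$ we find the exact order of the remainder in the local Edgeworth expansion of any fixed length, uniformly in the number of cells and in the number and sizes of the sets. In particular, the known bound $O(V^{-3/2})$ for the three-term expansion is of exact order whenever there are three or more sets, all of the same size. As $V\to\infty$, no choice of sizes makes this remainder smaller than $(K-o(1))V^{-2}$, where $K\approx1.656\cdot10^{-4}$ is explicit. The constant $K$ is attained by two sets, each filling half of the cells.

## 1. Introduction.

Normal approximations to occupancy distributions are usually refined by adding terms of an asymptotic expansion. To know how much can be gained in this way, one needs lower bounds for the remainder. We obtain such bounds for the following model, in which $s\ge2$ sets of particles, of sizes $N>n_1\ge\dots\ge n_s\ge1$, are placed in $N$ cells.

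- The $l$-th set occupies $n_l$ distinct cells, chosen uniformly at random.
- The choices made for different sets are independent.

A choice of $(N,n_1,\dots,n_s)$ will be called a scheme. Let $\mu_0$ be the number of cells that remain empty, and put $V=\operatorname{Var}\mu_0$. The case $n_1=\dots=n_s=1$ is the classical occupancy problem, and $s=2$ gives the hypergeometric laws. By $\Delta_r$ we denote the uniform error of the Edgeworth approximation to $\sqrt V\,P\{\mu_0=k\}$ with $r$ correction terms, see (4.2).

Vatutin and Mikhailov (1982) showed that $\mu_0$ is distributed as a sum of independent Bernoulli random variables (r.v.'s), and deduced normal and Poisson limit theorems with rates. Mirakhmedov and Mirakhmedov (2009), referred to below as MM, derived three-term local expansions. Their Theorem 3 states that $\Delta_2\le CV^{-3/2}$, and their Remark 4 points to expansions of any length. Expansions in more general urn models are given by Mirakhmedov, Jammalamadaka and Mohamed (2014) and Mirakhmedov (2026). Dolgopyat and Hafouta (2022) obtained expansions of all orders for sums of independent bounded integer-valued r.v.'s. For the normal approximation of the distribution function, two-sided bounds of order $V^{-1/2}$ are known; see Englund (1981) and, for optimal constants in the symmetric hypergeometric case, Mattner and Schulz (2018). Those lower bounds come from the jumps of the distribution function and do not apply to local probabilities.

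It is a standard principle that the remainder is governed by the first omitted term that does not vanish, cf. Hall (1982). The difficulty here is that the scheme has arbitrarily many parameters, which might be tuned to cancel many terms at once. The Bernoulli representation alone does not prevent this (Remark 3). We know of no earlier determination of the order of $\Delta_r$ that covers all schemes.

To describe the answer, put $p_l=n_l/N$ and $q_l=1-p_l$. Let $\xi$ be the number of particles in a fixed cell, so that
$$g(z)=Ez^\xi=\prod_{l=1}^s(q_l+p_lz).$$
Put $\pi_k=P\{\xi=k\}$, $\tau_k=P\{\xi\ge k\}$ and
$$\alpha=1-2\pi_1-\frac{2\pi_0\tau_3}{\tau_2},\qquad \beta=\frac{\pi_0^2\pi_3\tau_3}{\tau_2},\qquad \delta=|\alpha|+\beta. \tag{1.1}$$
We prove that, for all schemes with $V$ larger than an absolute constant,
$$\Delta_2\asymp\delta V^{-3/2}+V^{-2}.$$
We obtain the corresponding formula for every fixed $r$, and the best constants in the lower bounds for $\Delta_0$ and $\Delta_2$. The main step is a pair of inequalities for the cumulants of $\mu_0$. They imply, to leading order, that if the third cumulant vanishes, then the fourth is at most $-V/8$ and the fifth is at most $-\beta V$.

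Section 2 contains a formula for the cumulants, and Section 3 the inequalities. The order of the remainder is found in Section 4 and the best constants in Section 5. Section 6 treats expansions with arbitrary coefficients and increasing length.

Throughout, $c$ and $C$ are positive constants. They, and the constants implied by $O$ and $\asymp$, are absolute unless a dependence is indicated; they never depend on the scheme. We write $[x^j]F$ for the coefficient of $x^j$ in $F$, and $\|F\|=\sup_{x\in\mathbb R}|F(x)|$.

## 2. A formula for the cumulants of $\mu_0$.

We use the theorem of Vatutin and Mikhailov (1982) that all roots of the polynomial $Ez^{\mu_0}$ are real. Equivalently, there are $a_1,\dots,a_N\in[0,1]$ such that
$$Ez^{\mu_0}=\prod_{m=1}^N(1-a_m+a_mz). \tag{2.1}$$
Let $T=T(x)$ be the power series solving $T=xg(T)$, and define $M_k$ by $\sum_{k\ge0}M_kx^k=(1-T)^{-1}$.

**Lemma 1.** For every $k\ge1$ one has $\sum_m a_m^k=NM_k+O_k(1)$.

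**Proof.** The number $M_k$ is a fixed polynomial in $\pi_0,\dots,\pi_{k-1}$, so it is bounded, and we may assume $N\ge4k$. Put
$$A(x)=E(1+x)^{\mu_0}=\prod_m(1+a_mx)=\sum_jA_jx^j,\qquad \psi(w)=(1-w)\,g\Big(\frac{-w}{1-w}\Big).$$
Note that $|\psi(w)|\le3/2$ for $|w|\le1/2$. Counting $j$-subsets of empty cells gives
$$A_j=\binom Nj\prod_{l=1}^s\prod_{i=0}^{j-1}\Big(1-\frac{n_l}{N-i}\Big),\qquad (j+1)A_{j+1}=N\psi(j/N)A_j\quad(j<N). \tag{2.2}$$

We work in the space of power series modulo $x^k$. Put $\mathcal D=N^{-1}x\,d/dx$ and
$$y=\frac{xA'}{NA}=\frac1N\sum_m\frac{a_mx}{1+a_mx}.$$
By (2.2), $A'=N\psi(\mathcal D)A$. Also $A^{-1}\mathcal D(Af)=(\mathcal D+y)f$ for every $f$. Hence $y/x=\psi(\mathcal D+y)1$.

The operator $\mathcal D+y$ and the operator of multiplication by $y$ are triangular $k\times k$ matrices. Their entries are bounded by 1, their diagonal entries lie in $[0,1/4]$, and they differ by $O_k(1/N)$. So on the circle $|w|=1/2$ their resolvents are $O_k(1)$ and differ by $O_k(1/N)$. Cauchy's formula now gives
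$$[x^j]y=[x^j]\,x\psi(y)+O_k(1/N),\qquad j\le k.$$
The first term on the right is a polynomial, with bounded coefficients, in the coefficients of $y$ of order less than $j$. By induction, $[x^j]y=[x^j]y_0+O_k(1/N)$, where $y_0=x\psi(y_0)$.

The series $-y_0(-x)/(1-y_0(-x))$ solves $T=xg(T)$, so $1-y_0(-x)=(1-T)^{-1}$. Since $1-y(-x)=N^{-1}\sum_m(1-a_mx)^{-1}$, Lemma 1 follows. ∎

As in MM, put $\sigma^2=\pi_0\tau_2$. Define a linear functional $L$ on polynomials in a variable $a$ by
$$La^k=(M_{k+1}-M_{k+2})/\sigma^2,\qquad k\ge0.$$
Put $t_j=\tau_{j+2}/\tau_2$ and $d=t_1^2-t_2$, and define $e_k$ by inversion of series:
$$U=T+t_1T^2+t_2T^3+\cdots,\qquad \frac1T=\frac1U+t_1+\sum_{k\ge1}e_kU^k. \tag{2.3}$$
Thus $e_k$ is a fixed polynomial in the $t_j$, in each monomial of which the indices sum to $k+1$. In particular,
$$e_1=-d,\qquad e_2=3t_1d-t_1^3+t_3.$$
Finally set
$$f_1=\pi_1+\pi_0t_1,\qquad f_2=\pi_0\pi_2-\pi_0^2d,\qquad f_{k+1}=\pi_0^k(\pi_0e_k-\tau_2e_{k-1})\quad(k\ge2). \tag{2.4}$$
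Then $f_k=O_k(1)$ and $\alpha=1-2f_1\in[-1,1]$.

**Lemma 2.** For $j\ge0$,
$$L(a-f_1)^j=\frac1{j+1}[z^j]\Big(1+\sum_{k\ge2}f_kz^k\Big)^{j+1}.$$
For $j=0,1,2,3,4$ these values are $1,\ 0,\ f_2,\ f_3,\ f_4+2f_2^2$.

**Proof.** Let $G=\sum_{k\ge0}x^{k+1}La^k$. We have $M_1=\pi_0$, $T/x=g(T)$ and $(1-g(T))/(1-T)=\sum_{j\ge0}\tau_{j+1}T^j$. Therefore
$$\sigma^2G=\pi_0+\Big(1-\frac1x\Big)\frac T{1-T}=\pi_0+\frac{T-g(T)}{1-T}=\tau_2U.$$
So $U=\pi_0G$. Solving for $1/x$ and using (2.3), we get
$$\frac1x=1+(\pi_0-\tau_2U)\Big(\frac1T-1\Big)=\frac1G+f_1+f_2G+f_3G^2+\cdots.$$
With $v=x/(1-f_1x)$ this reads $G=v(1+\sum_{k\ge2}f_kG^k)$. On the other hand, $G=\sum_jv^{j+1}L(a-f_1)^j$. Lagrange's inversion formula completes the proof. ∎

For $j\ge2$ let $V\lambda_j$ be the $j$-th cumulant of $\mu_0$. The $j$-th cumulant of a Bernoulli r.v. with parameter $a$ is $a(1-a)B_j(1-2a)$, where $B_2=1$ and $B_{j+1}(b)=-\frac12\big((1-b^2)B_j(b)\big)'$. The polynomial $B_j$ has the parity of $j$, and
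$$B_3=b,\quad B_4=\tfrac12(3b^2-1),\quad B_5=3b^3-2b,\quad B_6=\tfrac12(15b^4-15b^2+2).$$
By (2.1), $\lambda_j=O_j(1)$. Put $\ell_j=LB_j(1-2a)$, which is $O_j(1)$ by Lemma 2. Lemma 1 gives $V\lambda_j=N\sigma^2\ell_j+O_j(1)$. Since $\ell_2=1$, we obtain
$$V=N\sigma^2+O(1),\qquad \lambda_j=\ell_j+O_j(1/V). \tag{2.5}$$

**Remark 1.** Formula (2.2) is a finite free multiplicative convolution in the sense of Marcus, Spielman and Srivastava (2022). The $M_k$ are the moments of a product of free projections, and the $f_k$ are the free cumulants of $L$. For fixed $s$, results like Lemma 1 are known; see Arizmendi, Garza-Vargas and Perales (2023). We included a proof because uniformity in $s$ is needed.

## 3. Inequalities for the cumulants of $\mu_0$.

**Theorem 1.** For all schemes,
$$\lambda_3=\alpha+O(1/V), \tag{3.1}$$
$$8\lambda_4\le15\alpha^2+6\alpha-1+O(1/V), \tag{3.2}$$
$$\lambda_5\le-\beta+O(|\alpha|+1/V), \tag{3.3}$$
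$$\lambda_j=O_j(\delta+1/V)\quad\text{for odd }j\ge3, \tag{3.4}$$
$$\lambda_6=\tfrac1{16}+\tfrac{20}3\big(\lambda_4+\tfrac18\big)^2+O(\delta+1/V). \tag{3.5}$$

**Proof.** By (2.5) it suffices to prove these relations for the $\ell_j$, without the terms $1/V$. Since $1-2a=\alpha-2(a-f_1)$, Lemma 2 gives
$$\begin{gathered}\ell_3=\alpha,\qquad \ell_4=\tfrac32\alpha^2+6f_2-\tfrac12,\qquad \ell_5=-24f_3+\alpha(3\alpha^2+36f_2-2),\\ \ell_6=\tfrac1{16}+240\big(f_2-\tfrac1{16}\big)^2+120f_4+O(|\alpha|).\end{gathered} \tag{3.6}$$
This proves (3.1).

The roots of $g$ are negative. So, by Newton's inequalities, the ratios $(k+1)\pi_{k+1}/\pi_k$, $0\le k\le s$, do not increase. Consequently
$$\frac{\tau_{k+1}}{\tau_k}\le\frac{\pi_{k+1}}{\pi_k},\qquad \frac{\pi_k}{\tau_k}\ \text{is nondecreasing in }k,\qquad t_j\le t_1^j. \tag{3.7}$$
In particular $d\ge0$. Next,
$$\tau_2+\frac{\pi_0\pi_2}{\tau_2}=1-f_1=\frac{1+\alpha}2. \tag{3.8}$$
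The product of the two summands on the left is $\pi_0\pi_2=f_2+\pi_0^2d$. Expressing this product through their sum and difference, we obtain from (3.6) the identity
$$8\ell_4=15\alpha^2+6\alpha-1-12\Big(\tau_2-\frac{\pi_0\pi_2}{\tau_2}\Big)^2-48\pi_0^2d. \tag{3.9}$$
This proves (3.2).

**Lemma 3.** One has $f_3\ge\beta/24$, and $f_k=O_k(\delta)$ for $k\ge3$.

**Proof.** If $s=2$, then $\beta$ and all the $t_j$ vanish, and $f_k=0$ for $k\ge3$. Let $s\ge3$, and put
$$x=\pi_3/\pi_2,\qquad \eta x=\pi_4/\pi_3,\qquad h=\pi_3/\tau_3.$$
Newton's inequalities and (3.7) give
$$\eta\le\tfrac34,\qquad \pi_1\ge3x\pi_0,\qquad \pi_2\ge\tfrac32x\pi_1,\qquad t_1\le x,\qquad 1-h\le\eta x. \tag{3.10}$$
Since $\tau_2^2d=\pi_3\tau_3-\pi_2\tau_4$ and $\pi_2\tau_4\le\eta\pi_3\tau_3$, we also have
$$d\ge(1-\eta)ht_1^2,\qquad\text{that is,}\qquad \tau_2d\ge(1-\eta)\pi_3t_1. \tag{3.11}$$
By (2.4),
$$f_3=\pi_0^3(S-t_1^3),\qquad S=\frac{\tau_2d}{\pi_0}+3t_1d+t_3.$$
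We shall show that $S\ge\frac65t_1^3$.

By (3.10), $\pi_3/\pi_0\ge\frac92x^3$ and $x\ge\frac43(1-h)$. Hence the first summand of $S$ satisfies
$$\frac{\tau_2d}{\pi_0}\ge\tfrac98x^3t_1\ge\tfrac32(1-h)t_1^3.$$

For the third summand, write
$$\frac{g''(z)}{g''(0)}=1+3xz+6\eta x^2z^2+10\frac{\pi_5}{\pi_2}z^3+\dots=\prod_i(1+y_iz).$$
All $y_i$ are positive by Rolle's theorem. Hence
$$0\le\sum_iy_i^3=27x^3-54\eta x^3+30\pi_5/\pi_2,$$
so that $t_3\ge\pi_5/\tau_2\ge\frac9{10}(2\eta-1)hx^2t_1$. It follows that $t_3\ge\frac9{10}(2\eta-1)ht_1^3$: use $x\ge t_1$ if $\eta\ge\frac12$, and $t_3\ge0$ otherwise. Together with (3.11), this gives
$$3t_1d+t_3\ge\big(\tfrac{21}{10}-\tfrac65\eta\big)ht_1^3\ge\tfrac65ht_1^3.$$

Thus $S\ge\frac65t_1^3$, and so, using (3.11) again,
$$f_3\ge\tfrac16\pi_0^3S\ge\tfrac16\pi_0^2\tau_2d\ge\tfrac1{24}\pi_0^2\pi_3t_1=\frac\beta{24}.$$

The second assertion is trivial if $|\alpha|\ge\frac12$. Otherwise $\frac14<f_1\le\frac43\pi_1$ by (3.10). So, by (3.7),
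$$h\ge\pi_1/\tau_1\ge\pi_1>\tfrac3{16}\qquad\text{if }|\alpha|<\tfrac12. \tag{3.12}$$
Then $t_1\le x\le\frac23\pi_2/\pi_1\le4\tau_2$. Also $e_k=O_k(t_1^{k+1})$ by (3.7). Hence for $k\ge2$
$$|f_{k+1}|\le C_k\pi_0^2t_1^2(t_1+\tau_2)\le5C_k\pi_0^2t_1^2\tau_2=5C_k\beta/h=O_k(\beta).$$
Lemma 3 is proved. ∎

Relations (3.3) and (3.5) follow from Lemma 3 and (3.6). For odd $j$, every monomial in the formula of Lemma 2 contains some $f_k$ with $k\ge3$, so $L(a-f_1)^j=O_j(\delta)$. As $B_j$ is odd for odd $j$, this gives (3.4). Theorem 1 is proved. ∎

## 4. The Remainder in the Local Limit Theorem for $\mu_0$. Case of fixed length.

Define the Edgeworth polynomials $P_j$ by
$$\chi(w)=\sum_{j\ge1}\frac{\lambda_{j+2}w^j}{(j+2)!},\qquad \exp\{z^2\chi(\varepsilon z)\}=\sum_{j\ge0}\varepsilon^jP_j(z). \tag{4.1}$$
Let $\phi$ be the standard normal density, and let $H_\nu=(-1)^\nu\phi^{(\nu)}/\phi$ be the Hermite polynomials. Let $W_j(x)$ be obtained from $P_j(z)$ by replacing each $z^\nu$ with $\phi(x)H_\nu(x)$. Its Fourier transform is $P_j(it)e^{-t^2/2}$. Put $u_k=(k-E\mu_0)/\sqrt V$ and
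$$\Delta_r=\sup_{k\in\mathbb Z}\Big|\sqrt V\,P\{\mu_0=k\}-\sum_{j=0}^rV^{-j/2}W_j(u_k)\Big|. \tag{4.2}$$

**Theorem 2.** For each $r\ge0$ there is a constant $V_r$ such that, for all schemes with $V\ge V_r$,
$$\Delta_r\asymp_r\begin{cases}|\alpha|V^{-1/2}+V^{-1},& r=0,\\ V^{-(r+1)/2},& r\text{ odd},\\ \delta V^{-(r+1)/2}+V^{-(r+2)/2},& r\ge2\text{ even}.\end{cases}$$

**Corollary 1.** Let $r\ge1$, $s\ge3$ and $V\ge V_r$.

(i) If $q_1\ge\varepsilon$ and $n_3+\dots+n_s\ge\varepsilon(n_1+\dots+n_s)$ for some $\varepsilon>0$, then $\Delta_r\asymp_{r,\varepsilon}V^{-(r+1)/2}$.

(ii) If $n_1=\dots=n_s$, in particular in the classical scheme, then $\Delta_r\asymp_rV^{-(r+1)/2}$.

**Proof of Theorem 2.** We first record the classical upper bound (cf. MM, Section 5), keeping track of $r$.

**Lemma 4.** For all $r\ge0$ one has $\Delta_r\le(C(r+1)/V)^{(r+1)/2}$.

**Proof.** The function $V^{-1}\log Ee^{w(\mu_0-E\mu_0)}=w^2/2+w^2\chi(w)$ has second derivative
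$$V^{-1}\sum_ma_m(1-a_m)e^w(1-a_m+a_me^w)^{-2},$$
which is bounded by an absolute constant for $|w|\le1/2$. So there is an absolute $\omega\in(0,1/2)$ such that $|\chi(w)|\le1/4$ for $|w|\le\omega$.

Put $v=|t|/(\omega\sqrt V)$. Since $P_j(it)=(it)^j[w^j]e^{-t^2\chi(w)}$, Cauchy's inequality gives
$$|V^{-j/2}P_j(it)|\le v^je^{t^2/4}.$$
Let $\gamma(t)$ equal the characteristic function of $(\mu_0-E\mu_0)/\sqrt V$ for $|t|\le\pi\sqrt V$, and zero elsewhere. By (2.1), for $|t|\le\pi\sqrt V$,
$$|\gamma(t)|\le\exp\Big\{-2V\sin^2\frac t{2\sqrt V}\Big\}\le e^{-t^2/5}.$$
It follows that, for all real $t$,
$$\Big|\gamma(t)-e^{-t^2/2}\sum_{j\le r}V^{-j/2}P_j(it)\Big|\le3(2v)^{r+1}e^{-t^2/5}.$$
Indeed, for $v\le1/2$ the full series converges to $\gamma(t)$ and we bound its tail. For $v>1/2$ we bound the two terms separately. Fourier inversion proves the lemma. ∎

**Lemma 5.** Let $V\ge C_j$. Then $\|W_j\|\asymp_j1$ for even $j\ge2$, and $\|W_j\|+V^{-1}\asymp_j\delta+V^{-1}$ for odd $j\ge3$.

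**Proof.** Constants in this proof depend on $j$. By equivalence of norms, $\|W_j\|$ is comparable to the largest absolute value of a coefficient of
$$P_j(z)=\sum_{\nu=1}^j\frac{z^{j+2\nu}}{\nu!}\sum_{\substack{j_1+\dots+j_\nu=j\\ j_i\ge1}}\ \prod_{i=1}^\nu\frac{\lambda_{j_i+2}}{(j_i+2)!}.$$
These coefficients are bounded. For odd $j$ each product contains a cumulant of odd order, so they are $O(\delta+1/V)$ by (3.4). This gives the upper bounds.

The leading coefficient is $(\lambda_3/6)^j/j!$, and $\delta\le2$. So for the lower bounds we may assume that $|\lambda_3|$ is less than a suitably small constant. Then $\lambda_4\le-1/9$ by (3.1) and (3.2). If $j=2m$, then
$$[z^{2j}]P_j=\frac{(\lambda_4/24)^m}{m!}+O(|\lambda_3|)$$
is bounded away from zero. If $j=2m+3$, then
$$[z^{2j+1}]P_j=\frac{\lambda_3}6\,\frac{(\lambda_4/24)^{m+1}}{(m+1)!}+O(\lambda_3^2),\qquad [z^{2j-1}]P_j=\frac{\lambda_5}{120}\,\frac{(\lambda_4/24)^m}{m!}+O(|\lambda_3|).$$
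The first relation gives $|\lambda_3|\le C\|W_j\|$, and the second then gives $|\lambda_5|\le C\|W_j\|$. By (3.1) and (3.3), $\delta\le C(\|W_j\|+1/V)$. ∎

Let $F$ be the product of $\phi$ and a polynomial of degree at most $D$. Then $\|F'\|\le C_D\|F\|$, and so
$$\sup_k|F(u_k)|=\big(1+O_D(V^{-1/2})\big)\|F\|. \tag{4.3}$$
Applying Lemma 4 with $r+2$ in place of $r$, we get
$$V^{(r+1)/2}\Delta_r=\big(1+O_r(V^{-1/2})\big)\|W_{r+1}+V^{-1/2}W_{r+2}\|+O_r(1/V). \tag{4.4}$$
One of the functions $W_{r+1}$, $W_{r+2}$ is even and the other is odd. Therefore
$$\|W_{r+1}+V^{-1/2}W_{r+2}\|\ge\max\big(\|W_{r+1}\|,\ V^{-1/2}\|W_{r+2}\|\big), \tag{4.5}$$
and the left side is at most twice the right side. Theorem 2 follows from (4.4), (4.5), Lemma 5, (3.1) and $\|W_1\|\asymp|\lambda_3|$. ∎

**Proof of Corollary 1.** We must bound $\delta$ from below. We may assume $|\alpha|<1/2$, so that $\pi_1>3/16$ by (3.12). Put $\rho_l=p_l/q_l$. Then $\pi_k/\pi_0$ is the $k$-th elementary symmetric function of $\rho_1\ge\dots\ge\rho_s$, and hence
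$$6\pi_3/\pi_0=\sum_{i,j,k\text{ distinct}}\rho_i\rho_j\rho_k\ge(\rho_3+\dots+\rho_s)^3. \tag{4.6}$$
Let $\Lambda=E\xi=\sum_lp_l$. We have $\Lambda\ge\pi_1>3/16$. Since $\operatorname{Var}\xi\le\Lambda$, Chebyshev's inequality gives $\Lambda\le C$.

In case (i), $\pi_1\le\pi_0\Lambda/\varepsilon$, so $\pi_0\ge c\varepsilon$. By (4.6), $\pi_3\ge\pi_0(\varepsilon\Lambda)^3/6$. Thus $\beta\ge\pi_0^2\pi_3^2\ge c_\varepsilon$.

In case (ii), $\pi_1\le q_1+q_2=2q_1$, so (i) applies with $\varepsilon=3/32$. ∎

**Remark 2.** For $s=2$ one has $\alpha=(1-2p_1)(1-2p_2)$ and $\beta=0$. Taking $n_1=\lfloor N/2+N^{1-\theta}/4\rfloor$ and $n_2=\lfloor N/3\rfloor$ gives $\Delta_2\asymp V^{-3/2-\theta}$ for any $\theta\in[0,1/2]$. For $(p_1,p_2,p_3)=(\frac12,\frac13,\frac15)$ one has $g(z)=(8+14z+7z^2+z^3)/30$, so $\alpha=0<\beta$. Here the plain normal approximation already has error of order $1/N$, but $\Delta_2\asymp N^{-3/2}$.

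**Remark 3.** Theorem 2 is not a consequence of (2.1) alone. The law with generating function $(1+4z+z^2)/6$ is a Bernoulli convolution whose third, fourth and fifth cumulants vanish. Lemma 4 uses only the Bernoulli representation, so sums of independent r.v.'s with this law satisfy $\Delta_0=\Delta_3=O(V^{-2})$. For $\mu_0$ with large variance, in contrast, always $\Delta_0\ge c/V$.

## 5. The best constants.

Put
$$J(x)=\phi(x)\big(32H_6(x)+5H_8(x)\big),\qquad K=\frac{\|J\|}{368640}\approx1.656\cdot10^{-4}.$$

**Theorem 3.** Along any sequence of schemes with $V\to\infty$,
$$\liminf V\Delta_0\ge\frac1{64\sqrt{2\pi}},\qquad \liminf V^2\Delta_2\ge K.$$
Both constants are attained as limits for $s=2$, $n_1=n_2=N/2$. Conversely, if $V\Delta_0$ or $V^2\Delta_2$ tends to the corresponding constant, then $p_1\to\frac12$, $p_2\to\frac12$ and $p_3+\dots+p_s\to0$.

**Proof.** We first locate the maximum of $|J|$. With $y=x^2$,
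$$J(x)=\phi(x)(5y^4-108y^3+570y^2-660y+45),$$
$$J'(x)=-x\phi(x)(5y^4-148y^3+1218y^2-2940y+1365).$$
The last quartic changes sign on each of $(0.60,0.61)$, $(3.09,3.10)$, $(8.28,8.29)$ and $(17.61,17.62)$. At its four roots $\sqrt{2\pi}J$ equals, to one decimal, $-124.8$, $153.0$, $-66.0$ and $8.4$. At $x=0$ it equals $45$. So $\|J\|=J(x_*)$ with $3.09<x_*^2<3.10$. On this interval $H_6>10$ and $H_8>70$.

Let $r\in\{0,2\}$. By (4.4) and (4.5),
$$V^{(r+2)/2}\Delta_r\ge\|W_{r+2}\|-o(1). \tag{5.1}$$
Passing to a subsequence, we may assume that the left side is bounded. Then Theorem 2 gives $\alpha\to0$, and for $r=2$ also $\delta\to0$. By Theorem 1, $\lambda_3\to0$ and $\lambda_4\le-\frac18+o(1)$, and for $r=2$ also $\lambda_6\ge\frac1{16}-o(1)$.

The function $\phi H_4$ has a nonnegative Fourier transform, so $\|\phi H_4\|=\phi(0)H_4(0)=3/\sqrt{2\pi}$. Hence
$$\|W_2\|=\frac{|\lambda_4|}{8\sqrt{2\pi}}+o(1). \tag{5.2}$$
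Further, $W_4=\phi\,(\lambda_6H_6/720+\lambda_4^2H_8/1152)+o(1)$ uniformly. The main term equals $J/368640$ when $\lambda_4=-\frac18$ and $\lambda_6=\frac1{16}$. As $H_6(x_*)>0$, for $r=2$ we get
$$\|W_4\|\ge W_4(x_*)\ge K+\frac{\lambda_4^2-\frac1{64}}{1152}\,\phi(x_*)H_8(x_*)-o(1). \tag{5.3}$$
Both inequalities of the theorem follow from (5.1)–(5.3).

Let $s=2$ and $n_1=n_2=N/2$. Then $\mu_0$ has the same law as $N/2-\mu_0$, so $W_1=W_3=0$. By (4.4), (5.1) becomes an equality. Also $\delta=d=0$ and $\pi_0=\pi_2=\tau_2=\frac14$. Thus $\lambda_4\to-\frac18$ by (3.9) and $\lambda_6\to\frac1{16}$ by (3.5), and both constants are attained.

Conversely, suppose that one of the constants is attained. Then $\alpha\to0$, and (5.2) or (5.3) forces $\ell_4\to-\frac18$. By (3.8) and (3.9),
$$\tau_2\to\tfrac14,\qquad \pi_0(1-t_1)\to\tfrac14,\qquad \pi_0^2d\to0.$$
By (3.11) and (3.12), eventually $d\ge\frac3{64}t_1^2$ (trivially so if $s=2$). Hence $t_1\to0$, and $(\pi_0,\pi_1,\pi_2,\pi_3)\to(\frac14,\frac12,\frac14,0)$. Now (4.6) gives $\rho_3+\dots+\rho_s\to0$. It follows that $\rho_1+\rho_2\to2$ and $\rho_1\rho_2\to1$, so $\rho_1,\rho_2\to1$. ∎

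## 6. The Remainder when the coefficients are arbitrary and the length may increase.

The approximations in Theorems 2–4 of MM all have the form $\phi R$, where $R$ is a polynomial of degree at most six. They use the normalization $B=\sqrt V$ or $B=\sigma\sqrt N$. For either choice of $B$ and any real polynomial $R$, put $x_k=(k-E\mu_0)/B$ and
$$\Delta(R)=\sup_{k\in\mathbb Z}\big|B\,P\{\mu_0=k\}-\phi(x_k)R(x_k)\big|.$$
The polynomial may depend on the scheme in any way.

**Theorem 4.** For all schemes with $V\ge C$:

(i) $\inf_{\deg R\le6}\Delta(R)\asymp|\alpha|V^{-3/2}+V^{-2}$;

(ii) if $\deg R\le D$, then $\Delta(R)\ge\exp\{-C(V+D^2/V)\}$.

The expansion in (4.2) has degree at most $3r$. So part (ii), together with Lemma 4 for $r+1=\lfloor cV\rfloor$ and small $c$, gives

**Corollary 2.** For all schemes with $V\ge C$,
$$e^{-CV}\le\min_{0\le r\le V}\Delta_r\le e^{-cV}.$$

**Proof of Theorem 4.** (i) Put $\varepsilon=V^{-1/2}$ and $\vartheta=B/\sqrt V$. By (2.5), $\vartheta^{-2}=1+b\varepsilon^2$ with $b=O(1)$. By Lemma 4,
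$$B\,P\{\mu_0=k\}=\sum_{j\le4}\varepsilon^j\vartheta W_j(\vartheta x_k)+O(\varepsilon^5).$$
Apply Taylor's formula in $\vartheta^{-2}$, which holds uniformly in $x$, and discard the terms of order $\varepsilon^5$. This gives
$$B\,P\{\mu_0=k\}=\phi(x_k)\sum_{\nu\le12}b_\nu H_\nu(x_k)+O(\varepsilon^5).$$
Taking Fourier transforms shows that $\sum b_\nu z^\nu$ is the expansion, up to $\varepsilon^4$, of
$$e^{b\varepsilon^2z^2/2}\sum_{j\le4}\varepsilon^jP_j\big(z\sqrt{1+b\varepsilon^2}\big).$$
Hence
$$b_7=\frac{\lambda_3\lambda_4}{144}\varepsilon^3,\qquad b_8=\Big(\frac{\lambda_4^2}{1152}+O(|\lambda_3|)\Big)\varepsilon^4,\qquad b_9=\frac{\lambda_3^3}{1296}\varepsilon^3,$$
and $b_\nu=O(\varepsilon^4)$ for $\nu\ge10$. It follows that
$$\max_{\nu\ge7}|b_\nu|\asymp|\lambda_3|\varepsilon^3+\varepsilon^4.$$
For the lower bound, use $b_7$, $b_8$ and $\lambda_4\le-1/9$ when $|\lambda_3|$ is small, and $b_9$ otherwise. The polynomial $R$ can cancel the terms with $\nu\le6$ and no others. Part (i) follows from (3.1), equivalence of norms, and (4.3), which holds equally for the points $x_k$.

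(ii) We have $\max(0,N-\sum_ln_l)\le\mu_0\le N-n_1$. The distances from $E\mu_0=N\pi_0$ to the points $0$, $N-\sum_ln_l$ and $N-n_1$ are
$$N\pi_0,\qquad N(\tau_2+\tau_3+\cdots),\qquad N(q_1-\pi_0).$$
At least one of them is at most $64N\sigma^2\le CV$, as the following cases show.

- If $\tau_2\ge1/8$, then $\pi_0\le8\sigma^2$.
- If $\pi_0\ge1/8$, note that $\tau_{k+1}\le(1-\pi_0)\tau_k$ by (3.7). So $\tau_2+\tau_3+\cdots\le\tau_2/\pi_0\le64\sigma^2$.
- Otherwise $\pi_1>3/4$, and $\frac12<\pi_1^2-2\pi_0\pi_2=\pi_0^2\sum_l\rho_l^2\le\pi_0\rho_1$. Also $\tau_2\ge p_1(1-\pi_0/q_1)=\rho_1(q_1-\pi_0)$. So $q_1-\pi_0\le2\sigma^2$.

Consequently there is a set $I$ of $D+1$ consecutive integers, all within $CV+D$ of $E\mu_0$, on which $P\{\mu_0=k\}=0$. Thus
$$\max_{k\in I}|R(x_k)|\le\sqrt{2\pi}\,\Delta(R)\exp\{(CV+D)^2/(2B^2)\}.$$
By Chebyshev's inequality there is an integer $k_0$ with $|u_{k_0}|\le2$ and $B\,P\{\mu_0=k_0\}\ge1/10$. We may assume $\Delta(R)\le1/20$. Then Lagrange's interpolation formula with nodes in $I$ gives
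$$\frac1{20}\le|R(x_{k_0})|\le\frac{2^D(CV+D)^D}{D!}\max_{k\in I}|R(x_k)|\le e^{2(CV+D)}\max_{k\in I}|R(x_k)|.$$
Part (ii) follows, because $B^2\asymp V$ and $2D\le V+D^2/V$. ∎

**Remark 4.** MM take the maximum over $0\le k\le N-n_1$ only. By (2.1), both ends of this range are at distance at least $V$ from $E\mu_0$. So (4.3) remains true on this range, and Theorems 2, 3 and 4(i) hold for it as well. The lower bounds in Theorem 4(ii) and Corollary 2 do use the supremum over all integers.

**Remark 5.** We have determined the best constant only for $r=0$ and $r=2$. Corollary 2 makes no claim about lengths $r>V$.
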